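\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\title{Hardness of Segment Cover and Contiguous SAT by Cutting and Sorting Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hardness of Segment Cover by Cutting and Sorting}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Segment cover asks whether the unit interval can be covered by taking one sub-interval from each of several given pairs. Contiguous SAT is SAT for CNF formulas in which the clauses containing each literal are consecutive. Both problems are known to be NP-complete. We give a short proof that starts from unrestricted CNF-SAT: apply the textbook rule for cutting a clause in two until every clause has a single original literal, and sort the clauses by that literal. Correctness is one Boolean identity. The same identity yields two further known results, namely NP-completeness for segments of equal length, and NP-hardness of approximating the maximum covered length with any constant ratio above $23/24$.
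\end{abstract}

\section{Introduction}\label{s:intro}
This paper concerns two closely related problems, segment cover and contiguous SAT. Alipour and Parsa~\cite{AP18} arrived at them from a visibility question, recalled in Section~\ref{s:vis}, and their main theorem is that both are NP-complete. Our purpose is to give a simpler proof of that theorem.

\subsection{Problem Statements and Results}
Let $I=[0,1]$. A \emph{segment} is a closed sub-interval of $I$ with rational endpoints, and an \emph{uncertain segment} is a pair of segments. Given a list of uncertain segments, a \emph{choice} takes exactly one segment from each pair. \emph{Segment cover} asks whether some choice has union $I$.

A CNF formula $D_1\wedge\dots\wedge D_N$ is \emph{contiguous} if, for every literal $\lambda$, the indices $i$ with $\lambda\in D_i$ are consecutive. Here $x$ and $\neg x$ count as different literals. \emph{Contiguous SAT} asks whether a given contiguous formula is satisfiable.

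Theorem~\ref{t:main} states that both problems are NP-complete. The idea of the proof is that a literal appearing only once is contiguous in every order. So if no clause contains two literals that also appear elsewhere, sorting the clauses makes the formula contiguous. The usual reduction from SAT to 3SAT produces exactly such a formula, provided that we do not stop cutting clauses when they have three literals. The only outside fact needed is the NP-completeness of CNF-SAT~\cite{Cook71}.

The method also recovers the other hardness results of~\cite{AP18} listed next. Theorem~\ref{t:equal} shows that \emph{all-equal segment cover}, in which all segments have the same length, is NP-complete. Corollary~\ref{c:bcu} deduces hardness of \emph{Best-Case Connectivity} (BCU)~\cite{CEF17} on the line. In BCU one picks a point from each of several given regions so as to minimize the radius $r$ for which the closed balls of radius $r$ around these points have a connected union. Finally, Theorem~\ref{t:approx} gives the inapproximability bound $23/24$ for \emph{max-SC}, the problem of finding a choice whose union has the largest total length.

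\subsection{Relations to Uncertain Visibility}\label{s:vis}
This section is motivation and is not used later. Place $I$ on the horizontal axis and a viewer at $(0,2)$. An obstacle running from $(a/2,1)$ to $(b/2,1)$ hides exactly the part $[a,b]$ of $I$. An uncertain segment is therefore the shadow of an obstacle with two possible positions. If the obstacles take their positions by independent fair coin flips, segment cover asks whether $I$ is completely hidden with positive probability.

\subsection{Related Work}\label{s:related}
Alipour and Parsa~\cite{AP18} reduce from 3SAT. They arrange the occurrences of literals on the line clause by clause, and enforce consistency through a complete bipartite graph of uncertain segments for each variable. For equal lengths they pass to a bounded-occurrence version of 3SAT. For approximation they add dummy vertices to the graphs and analyze five cases.

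The main theorem also follows from three works that use other terminology. Arkin et al.~\cite{ABC15} had earlier proved NP-completeness of \emph{linear SAT}, in which each clause shares a literal with at most one other clause. Such a formula can be ordered contiguously. They deduced hardness of \emph{rainbow minmax gap}, which is BCU for pairs of points on a line. Bosboom et al.~\cite{BCC20} prove NP-completeness of a discrete form of segment cover, called \emph{interval-pair cover}. They start from a restricted 3SAT, orient its graph of shared literals, and insert a helper variable on each edge.

The closest work, and the simplest earlier proof that we know, is that of Saffidine, L\^e Cong, Pinchinat and Schwarzentruber~\cite{SLPS19} for \emph{packed interval covering}; their instances use only pairs. They reduce from 3SAT with exactly two occurrences of each literal, noting that the construction could be extended to SAT. The line is divided into a variable part, where occurrences are grouped by literal, and a part with a token for each clause. Each occurrence has a pair linking the two parts. The two directions of the reduction are verified separately, the converse after an exchange step that normalizes the cover.

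We also group occurrences by literal. What we remove is the clause part of the line, the restriction on the source formula, and the separate verification of the two directions, which is replaced by the identity~\eqref{e:cut}. The instances are related to those of~\cite{SLPS19} and somewhat smaller; the remark after Theorem~\ref{t:main} makes this precise.

The ingredients are not new. The identity~\eqref{e:cut} is the classical step of the reduction from SAT to 3SAT~\cite{Cook71,Karp72}. Lemma~\ref{l:cells} is one direction of Lemma~1 of~\cite{AP18}, and we include its proof. Passing through pairs of clauses in Section~\ref{s:equal} follows~\cite{ABC15}. Our contribution is the observation that the classical step and a sort already do all the work.

\section{Reduction}\label{s:reduction}
We reduce CNF-SAT to contiguous SAT, and read the result as an instance of segment cover.

\paragraph{Convention.}
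A clause is a non-empty set of literals. We assume that every variable appears with both signs. This loses nothing, since a literal whose negation is absent can be made true and its clauses deleted, repeatedly. If no clause survives, we use the formula $(x\vee\neg x)$ instead.

\medskip
We first record how a contiguous formula turns into segments.

\begin{lemma}\label{l:cells}
Let $\psi=D_1\wedge\dots\wedge D_N$ be contiguous, with every variable appearing with both signs. Call $[(i-1)/N,i/N]$ the \emph{cell} of $D_i$, and let $J(\lambda)$ be the union of the cells of the clauses containing $\lambda$. Then the pairs $\{J(x),J(\neg x)\}$, one for each variable $x$, are uncertain segments, and some choice covers $I$ if and only if $\psi$ is satisfiable.
\end{lemma}

\begin{proof}
By contiguity each $J(\lambda)$ is a segment. Match choices with assignments by choosing $J(\lambda)$ when $\lambda$ is true. The union of the chosen segments is then the union of the cells of the true clauses.\qed
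\end{proof}

Now let $\phi$ be a CNF formula with $m$ clauses and $N$ occurrences of literals in total. Call the literals of $\phi$ \emph{old}.

\paragraph{Cutting.}
While some clause contains two or more old literals, split its literals into two parts $A$ and $B$, each containing an old literal, and replace
\[
(A\vee B)\qquad\text{by}\qquad (A\vee y)\wedge(\neg y\vee B),
\]
where $y$ is a new variable.

\paragraph{Sorting.}
Every clause now has exactly one old literal. Sort the clauses by that literal, and call the resulting formula $\psi$.

\medskip
For example, $(x_1\vee x_2\vee\neg x_3)\wedge(\neg x_1\vee x_3)\wedge(x_1\vee\neg x_2)$ becomes the seven clauses shown as columns below.
\[
\setlength{\arraycolsep}{6pt}
\begin{array}{l|c|c|c|c|c|c|c|}
 & D_1&D_2&D_3&D_4&D_5&D_6&D_7\\ \hline
\text{old} & x_1&x_1&\neg x_1&x_2&\neg x_2&x_3&\neg x_3\\
\text{new} & y_1&y_4&y_3&\neg y_1,\ y_2&\neg y_4&\neg y_3&\neg y_2
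\end{array}
\]

\subsection{Correctness of the Reduction}
The formula $\psi$ is contiguous. Indeed, the clauses containing an old literal have been sorted together, and each new literal appears in just one clause.

Each cut preserves satisfiability, because for any formulas $A$ and $B$ not involving $y$,
\begin{equation}\label{e:cut}
A\vee B\quad\Longleftrightarrow\quad \exists y\ \big[(A\vee y)\wedge(\neg y\vee B)\big].
\end{equation}
To see this, note that the bracket equals $A$ when $y=0$ and equals $B$ when $y=1$.

Each cut adds one clause, and we end with one clause per old occurrence. Hence there are $N-m$ cuts, and $\psi$ is computed in polynomial time. Thus contiguous SAT is NP-hard. Every variable of $\psi$ appears with both signs, so by Lemma~\ref{l:cells} segment cover is NP-hard too. Both problems lie in NP: an assignment is checked by evaluation, and a choice by sweeping its segments from left to right. We have proved the following.

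\begin{theorem}\label{t:main}
Segment cover and contiguous SAT are both NP-complete.
\end{theorem}

\paragraph{Remark.}
Cutting from left to right turns $(\lambda_1\vee\dots\vee\lambda_k)$, $k\ge2$, into
\[
(\lambda_1\vee y_1)\wedge(\neg y_1\vee\lambda_2\vee y_2)\wedge\dots\wedge(\neg y_{k-1}\vee\lambda_k),
\]
so clauses with at most three literals suffice. For $k=3$, the pairs of $y_1$ and $y_2$ are the clause gadget of~\cite{AP18}. Its three cells need not be adjacent, and once they are sorted by literal, each complete bipartite graph of~\cite{AP18} can be replaced by a single pair. The construction of~\cite{SLPS19} is what one gets by cutting every literal off its clause, which leaves an extra clause made of new literals only. For $n$ variables and $m$ clauses of size three, that takes $4m$ cells and $n+3m$ pairs, where we use $3m$ cells and $n+2m$ pairs.

\section{All-Equal Segment Cover}\label{s:equal}
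The segments above differ in length because an old literal may appear many times. We shorten the long ones with~\eqref{e:cut}, and lengthen the short ones into regions that are always covered. As in~\cite{AP18}, an uncertain segment may consist of two copies of one segment.

\begin{theorem}\label{t:equal}
Segment cover remains NP-complete when all segments have the same length.
\end{theorem}

\begin{proof}
The clauses of $\psi$ fall into groups with the following property. Each group has a \emph{head}, a literal that appears in all of its clauses and nowhere else, and every literal that is not a head appears once. Initially the heads are the old literals.

Suppose a group with head $\lambda$ has three or more clauses. Take two of them, $(\lambda\vee A)$ and $(\lambda\vee B)$, where an empty $A$ or $B$ is read as false. Their conjunction is $\lambda\vee(A\wedge B)$. By~\eqref{e:cut}, satisfiability is preserved if we replace them by
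\[
(\lambda\vee y)\wedge(\neg y\vee A)\wedge(\neg y\vee B)
\]
with $y$ new. Keep the first clause in the group of $\lambda$, and let the other two form a new group with head $\neg y$. The property still holds, and the group of $\lambda$ has shrunk by one. After at most $N$ steps all groups have one or two clauses. Finally, write the clause of each one-clause group twice. We obtain groups $(E_i,E'_i)$, $i=1,\dots,g$, such that each literal of each variable appears in exactly one group.

We work in $[0,4g+2]$, which can be rescaled to $I$. For $i=0,\dots,g$, take an uncertain segment consisting of two copies of $P_i=[4i,4i+2]$. Between $P_{i-1}$ and $P_i$ lie two unit cells; give $[4i-2,4i-1]$ to $E_i$ and $[4i-1,4i]$ to $E'_i$. For a literal $\lambda$ of group $i$, put
\[
J(\lambda)=
\begin{cases}
[4i-3,\,4i-1] & \text{if $\lambda$ is in $E_i$ only,}\\
[4i-2,\,4i] & \text{if $\lambda$ is in both $E_i$ and $E'_i$,}\\
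[4i-1,\,4i+1] & \text{if $\lambda$ is in $E'_i$ only,}
\end{cases}
\]
and take the uncertain segment $\{J(x),J(\neg x)\}$ for each variable $x$.

All segments have length $2$. Outside the $P_i$, the segment $J(\lambda)$ covers exactly the cells of the clauses containing $\lambda$. So the choice made by an assignment covers exactly the $P_i$ and the cells of the true clauses. A cover therefore exists if and only if $\phi$ is satisfiable. Membership in NP is as before.\qed
\end{proof}

\begin{corollary}\label{c:bcu}
For regions consisting of at most two rational points on the line, it is NP-complete to decide whether the optimal radius of BCU is at most $1$.
\end{corollary}

\begin{proof}
Replace each uncertain segment in the last proof by the set of midpoints of its segments. The balls of radius $1$ around these points are the segments themselves. The union of any choice lies in $[0,4g+2]$ and contains $P_0$ and $P_g$, so it is connected exactly when it is the whole interval. For membership in NP, guess the points and check that consecutive ones are at most $2$ apart.\qed
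\end{proof}

\section{Approximation}\label{s:approx}
The reduction of Section~\ref{s:reduction} applies to max-SC without change. We use H{\aa}stad's theorem~\cite{Has01}: for every fixed $0<\epsilon<1/8$, given a formula with $m$ clauses of exactly three literals each, it is NP-hard to distinguish the case that it is satisfiable from the case that every assignment falsifies at least $(1/8-\epsilon)m$ clauses.

\begin{theorem}\label{t:approx}
For every constant $c$ with $23/24<c\le1$, approximating max-SC with ratio $c$ is NP-hard.
\end{theorem}

\begin{proof}
Let $u(\phi)$ be the least number of clauses of $\phi$ that an assignment falsifies. The deletions made in our convention do not change $u$, and neither does a cut. Indeed, if $A\vee B$ is true, some value of $y$ satisfies both new clauses, and if it is false, each value of $y$ falsifies exactly one of them. Hence $u(\psi)=u(\phi)$. By the proof of Lemma~\ref{l:cells}, the largest length that can be covered is exactly
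\[
1-u(\phi)/N .
\]
For the formulas in H{\aa}stad's theorem we have $N\le3m$. The optimum is therefore $1$ in the first case and at most $23/24+\epsilon/3$ in the second. For small enough $\epsilon$ the latter is less than $c$, so an algorithm with ratio $c$ tells the two cases apart.\qed
\end{proof}

\paragraph{Remark.}
The constant $23/24$ is the one obtained in~\cite{AP18}. We do not know whether it is best possible.

\end{document}
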